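\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\e}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ent}{Ent}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{The L\'evy Spin Glass Beyond the High Temperature Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the fully connected Ising spin glass whose couplings are symmetric with a regularly varying tail of order $0<\alpha<2$, outside the high temperature regime $\beta<\beta_\alpha$ of Chen, Kim and Sen. When $1<\alpha<2$, we prove that their explicit formula for the limiting free energy fails at every $\beta>\beta_\alpha$ and that the deficit is $\tau^3/48+O(\tau^4)$, where $\tau=(\beta/\beta_\alpha)^\alpha-1$. The phase transition is therefore of third order. For all $0<\alpha<2$ and $\beta>0$, we show that the free energy has $\alpha$-stable fluctuations and that the heaviest unsatisfied edge has weight of order $\ln N$. For Pareto couplings, this means that the number of leading edges aligned with their signs is of order $N/(\ln N)^\alpha$. Finally, for Pareto couplings and large $\beta$, the entropy per spin is of exact order $1/\beta$ if $0<\alpha<1$ and is $O(\beta^{-\alpha}\ln^2\beta)$ if $1<\alpha<2$.
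\end{abstract}

\tableofcontents

\section{Introduction}

The L\'evy spin glass of Cizeau and Bouchaud \cite{CB} is obtained from the Sherrington-Kirkpatrick (SK) model by giving the couplings a power law tail of order $0<\alpha<2$. Each spin then has a few strong bonds, as in the Viana-Bray model \cite{VB}, together with a diverging number of weak ones. The model has been analyzed by the replica and cavity methods, see for instance \cite{JEM}, and its ground states have been studied numerically in \cite{Boe}.

On the rigorous side, Jagannath and Lopatto \cite{JL} proved that the limiting free energy exists when $1<\alpha<2$. Chen, Kim and Sen \cite{CKS} gave a variational formula for this limit and evaluated it for $\beta$ below an explicit value $\beta_\alpha$. In the same range of $\beta$ they proved a stable limit law for the free energy. For $\alpha<1$ they also showed that polynomially many of the heaviest edges are satisfied; the Glauber dynamics with heavy-tailed couplings is studied in \cite{GG}. More recently, the M\'ezard-Parisi formula for diluted models was established in \cite{OAI,PanMP}. Through the truncation argument of \cite{CKS}, it gives another variational description of the L\'evy free energy. Both descriptions are infinite-dimensional optimization problems, and we are not aware of a rigorous explicit asymptotic formula for the limit in any part of the region $\beta>\beta_\alpha$.

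Our main result continues the explicit formula of \cite{CKS} across $\beta_\alpha$. For $1<\alpha<2$, we show that $\beta_\alpha$ is the true critical point and that the transition is of third order, and we compute the coefficient of the cubic term. The proof does not use a variational formula for the L\'evy model. Its main difficulty is that the free energy depends on the overlaps of arbitrarily many replicas. Expansions going back to \cite{VB}, see also \cite{BDF}, predict that the four-replica overlap is of the order of the square of the two-replica overlap near criticality. We prove an averaged upper bound of this form, and then close the cavity equations by means of a sharp inequality for ultrametric arrays.

We next turn to the opposite end of the low temperature phase, where the behavior changes at $\alpha=1$. For Pareto couplings with $\alpha<1$, the entropy is of the order of the temperature $T=1/\beta$. For $\alpha>1$ the weak bonds deplete the thermally active spins, and the entropy is at most $T^\alpha$ up to logarithms. This is a heavy-tailed counterpart of the $T^2$ law and the pseudogap predicted for the SK model in \cite{PP,TAP}.

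Finally, we remove the high temperature assumption from the fluctuation theorem of \cite{CKS}, and we find the optimal order in their edge alignment theorem. Both results hold for all $0<\alpha<2$ and rest on an exponential tail bound for the effective coupling between two spins.

\section{Main Results and Open Problems}

Let $0<\alpha<2$ and let $X$ be symmetric with $\p(|X|>x)=L(x)x^{-\alpha}$, where $L$ is slowly varying at infinity. Put $a_N=\inf\{x>0:N\p(|X|>x)\le1\}$ and $J=X/a_N$. In the \emph{Pareto case}, $\p(|X|>x)=x^{-\alpha}$ for $x\ge1$, and $J$ has the density
\begin{equation}\label{density}
\frac{\alpha}{2N}|x|^{-1-\alpha}\1_{\{|x|\ge N^{-1/\alpha}\}}.
\end{equation}
Given i.i.d.\ copies $(J_{ij})_{i<j}$ of $J$ and $\beta>0$, define
\[
H_N(\sigma)=\sum_{i<j}J_{ij}\sigma_i\sigma_j,\qquad Z_N=\sum_{\sigma\in\{-1,1\}^N}e^{\beta H_N(\sigma)},\qquad M_N=\max_\sigma H_N(\sigma).
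\]
The Gibbs measure is $G_N(\sigma)=e^{\beta H_N(\sigma)}/Z_N$, its entropy is $S_N=-\sum_\sigma G_N(\sigma)\ln G_N(\sigma)$, and $\la\cdot\ra$ is the average over independent replicas $\sigma^1,\sigma^2,\ldots$ drawn from it. As in \cite{CKS}, we factor $Z_N=\bar Z_N\widehat Z_N$, where
\[
\bar Z_N=\prod_{i<j}\cosh(\beta J_{ij}),\qquad \widehat Z_N=\sum_\sigma\prod_{i<j}\bigl(1+\sigma_i\sigma_j\tanh(\beta J_{ij})\bigr).
\]
We also set
\[
\beta_\alpha=\Bigl(\alpha\int_0^\infty\frac{\tanh^2x}{x^{1+\alpha}}dx\Bigr)^{-1/\alpha},\qquad \theta=\theta(\beta)=(\beta/\beta_\alpha)^\alpha,\qquad \tau=\theta-1.
\]

\subsection{Case $1<\alpha<2$}

By \cite[Theorems 2.5 and D.1]{CKS}, the limit $f(\beta)=\lim_NN^{-1}\e\ln Z_N$ exists for every $\beta>0$ and does not depend on $L$. By \cite[Theorem 2.1]{CKS}, for $\beta<\beta_\alpha$ it equals
\[
f_0(\beta)=\ln2+\frac\alpha2\int_0^\infty\frac{\ln\cosh(\beta x)}{x^{1+\alpha}}dx .
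\]
The following is our main result.

\begin{theorem}\label{thm:third}
Assume $1<\alpha<2$. There is a constant $C=C(\alpha)$ such that for every $\beta>\beta_\alpha$,
\begin{equation}\label{eq:third}
\frac{\tau^3}{48(1+\tau)^3}\le f_0(\beta)-f(\beta)\le\frac{\tau^3}{48}+C\tau^4 .
\end{equation}
In particular, $f(\beta)=f_0(\beta)$ if and only if $\beta\le\beta_\alpha$, and as $\beta\downarrow\beta_\alpha$,
\[
f(\beta)=f_0(\beta)-\frac{\alpha^3}{48}\Bigl(\frac{\beta}{\beta_\alpha}-1\Bigr)^3+O\bigl((\beta-\beta_\alpha)^4\bigr).
\]
\end{theorem}

Thus the expansions of $f$ on the two sides of $\beta_\alpha$ agree to second order and differ at third order. In the variable $\tau$, the cubic coefficient does not depend on $\alpha$.

To describe large $\beta$, let $e_\alpha=\lim_NN^{-1}\e M_N$. Since $0\le\ln Z_N-\beta M_N\le N\ln2$, this limit exists and equals $\lim_{\beta\to\infty}f(\beta)/\beta$.

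\begin{theorem}\label{thm:gap}
Assume $1<\alpha<2$. There is a constant $C=C(\alpha)$ such that for all $\beta\ge2$,
\[
0\le f(\beta)-\beta e_\alpha\le C\beta^{-\alpha}\ln^2\beta .
\]
In the Pareto case, the same upper bound holds for $\limsup_NN^{-1}\e S_N$.
\end{theorem}

\subsection{Case $0<\alpha\le1$}

The bound in Theorem \ref{thm:gap} is $o(1/\beta)$. The next theorem shows that such a bound is false when $\alpha<1$.

\begin{theorem}\label{thm:linear}
Assume $0<\alpha<1$ and the Pareto case. There are $c,C>0$, depending only on $\alpha$, such that for all $\beta\ge2$,
\[
\frac c\beta\le\liminf_{N\to\infty}\frac{\e(\ln Z_N-\beta M_N)}N\le\limsup_{N\to\infty}\frac{\e S_N}N\le\frac C\beta .
\]
The last inequality also holds for $\alpha=1$.
\end{theorem}

\subsection{Fluctuations and Edge Alignments for $0<\alpha<2$}

Let $b_N=a_{\binom N2}/a_N$, which is $N^{1/\alpha+o(1)}$, and let
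\[
d_N=\binom N2\e\bigl[\ln\cosh(\beta J);\ \ln\cosh(\beta J)\le\beta b_N\bigr].
\]
Denote by $Y_\alpha$ the stable variable with $\ln\e e^{itY_\alpha}=\int_0^\infty(e^{itx}-1-itx\1_{\{x\le1\}})\alpha x^{-1-\alpha}dx$.

\begin{theorem}\label{thm:fluct}
Assume $0<\alpha<2$ and $\beta>0$, and let $m_N$ be a median of $\ln\widehat Z_N$. Then the sequence $(\ln\widehat Z_N-m_N)/\sqrt N$ is tight, and
\begin{equation}\label{eq:stable}
\frac{\ln Z_N-m_N-d_N}{b_N}\stackrel d\to\beta Y_\alpha .
\end{equation}
If $1<\alpha<2$, there are also constants $m_N'$ such that $(M_N-m_N')/b_N\stackrel d\to Y_\alpha$.
\end{theorem}

For $\beta<\beta_\alpha$, the limit \eqref{eq:stable} is \cite[Theorem 2.2]{CKS}, with $N\ln2$ in place of $m_N$. For $\alpha<1$, a limit law on the scale $b_N$ is given at every temperature by \cite[Theorem 2.11]{CKS}. The new parts are \eqref{eq:stable} for $1\le\alpha<2$ and $\beta\ge\beta_\alpha$, the $\sqrt N$ bound, and the statement on $M_N$.

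An edge is \emph{unsatisfied} by $\sigma$ if $J_{ij}\sigma_i\sigma_j<0$. Let $W_N(\sigma)$ be the largest value of $|J_{ij}|$ over such edges, or zero if there is none.

\begin{theorem}\label{thm:align}
Assume $0<\alpha<2$ and $\beta>0$. There is a constant $C$, independent of $N$, such that for every $\eps\in(0,1)$,
\[
\lim_{N\to\infty}\e\, G_N\Bigl(\frac{1-\eps}{2\beta}\ln N\le W_N\le C\ln N\Bigr)=1 .
\]
If $\beta<\beta_\alpha$, then $C$ can be replaced by $(1+\eps)/(2\beta)$.
\end{theorem}

In the Pareto case, the number of edges heavier than $c\ln N$ is asymptotic in probability to $\frac N2(c\ln N)^{-\alpha}$. Hence, when the edges are listed by decreasing weight, the first unsatisfied one has rank of order $N/(\ln N)^\alpha$. For $\beta<\beta_\alpha$ this rank is asymptotic to $\frac N2(2\beta/\ln N)^\alpha$. In comparison, \cite[Theorem 2.12]{CKS} gives the lower bound $N^{\min(1/2,1-\alpha)-\delta}$ for $\alpha<1$ and $\delta>0$.

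\subsection{Open Problems}

\begin{enumerate}
\item We do not prove a lower bound matching Theorem \ref{thm:gap}, although we expect the exponent $\alpha$ to be correct. The order of the entropy at $\alpha=1$ is also left open.
\item It would be interesting to identify the fourth order term in Theorem \ref{thm:third}, and the limit of $W_N/\ln N$ for $\beta>\beta_\alpha$ if it exists.
\end{enumerate}

\subsection{Structure of the Paper}

Section \ref{sec:third} proves Theorem \ref{thm:third}. Section \ref{sec:fluct} introduces the effective coupling and proves Theorems \ref{thm:fluct} and \ref{thm:align}. Section \ref{sec:low} proves Theorems \ref{thm:gap} and \ref{thm:linear}. The letters $c,C$ denote positive constants that are independent of $N$ and may change from line to line, and $o(1)$ refers to $N\to\infty$ at fixed $\beta$.

\section{Establishing the Order of the Phase Transition}\label{sec:third}

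In this section $1<\alpha<2$. Since $f$ does not depend on $L$, we work in the Pareto case. Put $\psi=f_0-f$. As $f$ is convex, $\psi$ is continuous and $\psi(\beta_\alpha)=0$. Write $t=\tanh(\beta J)$. For even $k\ge2$,
\[
N\e t^k\uparrow\theta_k:=\alpha\int_0^\infty\frac{\tanh^k(\beta x)}{x^{1+\alpha}}dx\le\theta .
\]
Here $\theta_2=\theta$ and $\theta_4=\kappa\theta$, where $\kappa<1$ depends only on $\alpha$.

\subsection{Comparison with the SK Model}

We first prove the lower bound in \eqref{eq:third}, by replacing the couplings one at a time as in the universality arguments of \cite{CKS,SV}.

Consider $\sum_\sigma\prod_{i<j}(1+t_{ij}\sigma_i\sigma_j)$ for independent symmetric $t_{ij}\in(-1,1)$. Inserting the edge $ij$ multiplies this sum by $1+t_{ij}m$, where $m\in[-1,1]$ is independent of $t_{ij}$. For fixed $m$,
\[
\e\ln(1+t_{ij}m)=-\sum_{k\ge1}\frac{m^{2k}}{2k}\e t_{ij}^{2k}.
\]
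If $t_{ij}$ has the law of $t$, this is at most $-\theta m^2/(2N)+o(1/N)$. If $t_{ij}=\tanh(g\sqrt{\theta/N})$ with $g$ standard Gaussian, it equals $-\theta m^2/(2N)+O(N^{-2})$. Both errors are uniform in $m$. Summing over the edges gives
\[
\ln2-\psi=\lim_{N\to\infty}\frac{\e\ln\widehat Z_N}N\le\limsup_{N\to\infty}\frac{\e\ln Z_N^{\rm SK}}{N}-\frac\theta4,
\]
where $Z_N^{\rm SK}$ is the SK partition function at inverse temperature $\sqrt\theta$. Guerra's replica symmetric bound \cite{Gue} states that the last $\limsup$ is at most $\ln2+\e\ln\cosh(g\sqrt{\theta q})+\theta(1-q)^2/4$ for all $q\in[0,1]$. Since $\ln\cosh x\le x^2/2-x^4/12+x^6/45$, we obtain
\[
\psi\ge\frac{\theta\tau q^2}4-\frac{\theta^3q^3}3 .
\]
The choice $q=\tau/(2\theta^2)$ yields $\psi\ge\tau^3/(48\theta^3)$, as required.

\subsection{The Perturbed Model}

We turn to the upper bound. Since $\psi\le f_0-\ln2=C\theta$, it is enough to treat $0<\tau\le\tau_0$, where $\tau_0=\tau_0(\alpha)\le1$ is small. For the rest of this section, constants depend only on $\alpha$.

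Fix $\gamma\in(1/(2\alpha),1/2)$. Let $x=(x_p)_{p\ge1}$ be i.i.d.\ uniform on $[1,2]$. Given $x$, let $g_N$ be a centered Gaussian process, independent of the couplings, with covariance
\[
N^{2\gamma}\sum_{p\ge1}4^{-p}x_p^2\Bigl(\frac{\sigma\cdot\sigma'}N\Bigr)^p .
\]
In the remainder of Section \ref{sec:third}, $\la\cdot\ra$ refers to the weights $\exp(\beta H_N+g_N)$, $\varphi_N$ is the logarithm of their sum, and $\e$ includes the average over $x$.

By Jensen's inequality, $0\le\e[\varphi_N|x]-\e\ln Z_N\le CN^{2\gamma}=o(N)$. When the couplings are revealed one by one, the martingale differences of $\varphi_N$ are bounded by $\beta(|J_{ij}|+\e|J|)$. Burkholder's inequality in $L^r$, with $r\in(1,\alpha)$ close to $\alpha$, and Gaussian concentration therefore give
\begin{equation}\label{conc}
\e\Bigl[\bigl|\varphi_N-\e[\varphi_N|x]\bigr|\,\Big|\,x\Bigr]\le CN^{2/r-1/\alpha}+CN^\gamma=o(N^{2\gamma}),
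\end{equation}
uniformly over $x\in[0,3]^{\mathbb N}$. By \cite[Theorem 3.2]{PanBook}, \eqref{conc} implies that the error in each Ghirlanda-Guerra identity, computed conditionally on $x$, tends to zero in mean.

For a finite set $S$ of replica indices, let $R_S=N^{-1}\sum_i\prod_{l\in S}\sigma_i^l$. We shall follow the quantities
\[
A=\e\la R_{12}^2\ra,\quad Q=\e\la R_{12}^4\ra,\quad P=\e\la|R_{12}|^5\ra,\quad B=\e\la R_{1234}^2\ra,\quad T_p=\e\la R_{12}^pR_{13}R_{23}\ra,
\]
where $p\in\{1,3\}$. They depend on $N$ and $\beta$. Note that $\la R_S^k\ra$ is the average of $\la\sigma_{i_1}\cdots\sigma_{i_k}\ra^{|S|}$ over $i_1,\dots,i_k$. Consequently, if $|S|\ge4$ is even,
\begin{equation}\label{multi}
\e\la R_S^2\ra\le B\le A,\qquad \e\la R_S^4\ra\le Q .
\end{equation}

Let $\psi_N=\ln2+\frac{N-1}2\e\ln\cosh(\beta J)-N^{-1}\e\varphi_N$, so that $\psi_N\to\psi$. Primes on $\psi_N$ and $\theta$ denote derivatives in $\beta$.

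\begin{lemma}\label{lem:deriv}
We have $0\le\psi_N'\le\theta'A/4+CB+o(1)$, with an error that is uniform over $0\le\tau\le1$. In particular, $\psi$ is nondecreasing in this range.
\end{lemma}

\begin{proof}
Let $m$ be the value of $\la\sigma_1\sigma_2\ra$ when $J_{12}$ is set to zero. With $J=J_{12}$, we have $\la\sigma_1\sigma_2\ra=(m+t)/(1+mt)$. Averaging over the sign of $J$,
\[
\psi_N'=\frac{N-1}2\e\bigl[J(t-\la\sigma_1\sigma_2\ra)\bigr]=\frac{N-1}2\e\Bigl[Jt\,\frac{m^2(1-t^2)}{1-m^2t^2}\Bigr].
\]
The last fraction lies between $0$ and $m^2(1-t^2)+m^4t^2$. Moreover $N\e Jt(1-t^2)\le\theta'/2$, and $N\e Jt^3\le C$ because $\alpha>1$. Finally, $|\la\sigma_1\sigma_2\ra-m|\le2|t|$, so $\e m^2=A+o(1)$ and $\e m^4=B+o(1)$.
\end{proof}

The next lemma is a rough bound on the overlap, which makes expansions possible.

\begin{lemma}\label{lem:apriori}
There is $C_1=C_1(\alpha)$ such that, with $\delta=C_1\sqrt\tau$, we have $\e\la\1_{\{|R_{12}|>\delta/2\}}\ra\to0$. This remains true if the system of size $N$ is taken at inverse temperature $\beta_N\to\beta$.
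\end{lemma}

\begin{proof}
Let $U(\sigma)=e^{\beta H_N(\sigma)+g_N(\sigma)}/\bar Z_N$. By \eqref{conc} and the same martingale estimate for $\ln\bar Z_N$, we have $N^{-1}\ln\sum_\sigma U(\sigma)\to\ln2-\psi$ in probability. This also holds along $\beta_N\to\beta$, since convex functions converge locally uniformly. If $\sigma$ and $\sigma'$ have overlap $r$, then
\[
\e U(\sigma)U(\sigma')\le e^{o(N)}\prod_{i<j}\bigl(1+\sigma_i\sigma_j\sigma_i'\sigma_j'\e t^2\bigr)\le e^{N\theta r^2/2+o(N)}.
\]
There are at most $4^Ne^{-N(r^2/2+r^4/12)}$ such pairs. Put $\delta_0^2=12\tau+7\sqrt\psi$. For $|r|\ge\delta_0$ we have $r^4/12-\tau r^2/2\ge\delta_0^4/24>2\psi$. Markov's inequality now gives $\e\la\1_{\{|R_{12}|\ge\delta_0\}}\ra\to0$.

Since $\delta_0$ is nondecreasing in $\beta$, integrating Lemma \ref{lem:deriv} over $(\beta_\alpha,\beta]$ and using $B\le A$ shows that $\psi\le C\tau(\tau+\sqrt\psi)$. Hence $\psi\le C\tau^2$ and $\delta_0\le C\sqrt\tau$.
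\end{proof}

We assume from now on that $\tau_0$ is so small that $\delta\le1$. The perturbation is needed only for the following lemma. Its first inequality has the optimal constant, which is what produces the factor $1/48$.

\begin{lemma}\label{lem:ultra}
We have $T_1\ge A^{3/2}-o(1)$ and $T_3\ge P/2-o(1)$.
\end{lemma}

\begin{proof}
Suppose that one inequality fails by a fixed amount along a subsequence. By Jensen's inequality, its conditional version given $x$ fails by a fixed amount on a set of $x$ whose probability is bounded below. We can thus choose deterministic $x=x^{(N)}$ for which it fails while all the Ghirlanda-Guerra errors tend to zero. Pass to a limit of the overlap array, and keep the notation $A,P,T_p$ for this limit.

The limit satisfies the Ghirlanda-Guerra identities. By Talagrand's positivity principle and Panchenko's ultrametricity theorem (see \cite[Chapter 2]{PanBook} and \cite{PanUltra}), $R_{12},R_{13},R_{23}$ are nonnegative and the two smallest are equal. The identities also state that $(R_{12},R_{13})$ is an equal mixture of an independent pair and an identical pair. Let $r_-\le r_+$ be the ordered values of this pair. Then $T_3\ge\e r_-^5\ge P/2$.

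For a triple with values $a,a,b$, where $a\le b$, the average over its three pairs of $\frac32\min^2\cdot\max-\frac12\min^3$ equals $a^2b$. Let $q$ be the quantile function of $R_{12}$ and let $F(v)=\int_0^vq(u)^2du$. It follows that
\[
T_1=\frac32\e r_-^2r_+-\frac12\e r_-^3=\int_0^1\Bigl(\frac v2q(v)^3+\frac32q(v)F(v)\Bigr)dv .
\]
A direct differentiation shows that, almost everywhere,
\[
\frac v2q^3+\frac32qF-\frac d{dv}\bigl(\sqrt v\,F^{3/2}\bigr)=\frac v2\bigl(q-\sqrt{F/v}\bigr)^3 .
\]
The right side is nonnegative since $q$ is nonnegative and nondecreasing. Hence $T_1\ge F(1)^{3/2}=A^{3/2}$. Both inequalities hold in the limit, a contradiction.
\end{proof}

\subsection{Cavity Equations}

Denote by $A^+,Q^+,B^+$ the values of $A,Q,B$ for $N+1$ spins at inverse temperature $\beta(1+1/N)^{1/\alpha}$. With this choice, the product of the inverse temperature and a coupling has the same law in the two systems.

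\begin{proposition}\label{prop:cavity}
If $\tau_0$ is small enough and $0<\tau\le\tau_0$, then
\begin{align}
A^+&=\theta A-2\theta^2T_1+O(Q+B)+o(1),\label{cavA}\\
Q^+&=\theta Q-2\theta^2T_3+O\bigl(\delta^{1/2}P+\delta^2(Q+B)\bigr)+o(1),\label{cavQ}\\
B^+&\le(1-c)B+CQ+o(1).\label{cavB}
\end{align}
\end{proposition}

\begin{proof}
Write a configuration of $N+1$ spins as $(\sigma,\eps)$. The covariances of $g_{N+1}(\sigma,\eps)$ and $g_N(\sigma)$ differ by $O(N^{2\gamma-1})$. By Gaussian interpolation, replacing the first process by the second changes the expectation of any bounded function of finitely many replicas by $o(1)$.

Let $\la\cdot\ra_+$ be the Gibbs average after this replacement. It is obtained from $\la\Av_\eps\,\cdot\,\ra$, where $\Av_\eps$ is the uniform average over the new spins, by tilting each replica with $w/D$, where
\[
w(\sigma,\eps)=\prod_{j\le N}(1+\eps t_j\sigma_j),\qquad D=\la\Av_\eps w\ra,
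\]
and the $t_j$ are fresh independent copies of $t$. Put $\eps_S=\prod_{l\in S}\eps^l$, and
\[
V_p=\la R_{12}^p\eps_{12}\ra_+\quad(p=1,3),\qquad V=\la R_{1234}\eps_{1234}\ra_+ .
\]
By the symmetry between sites, $A^+$, $Q^+$ and $B^+$ equal $\e V_1$, $\e V_3$ and $\e V$, respectively, up to $o(1)$. Lemma \ref{lem:apriori} gives $|V_p|\le\delta^p$ with probability tending to one. Also,
\begin{equation}\label{Vbound}
0\le V=\frac1N\sum_j\la\sigma_j\eps\ra_+^4\le\frac1N\sum_j\la\sigma_j\eps\ra_+^2=V_1 .
\end{equation}

\emph{Step 1: expansion in the overlaps.} For a fixed number $r$ of replicas, integrating out the $t_j$ gives, uniformly in the spins,
\[
\e_t\prod_{l\le r}w(\sigma^l,\eps^l)=\prod_{j\le N}\Bigl(1+\sum_S\e t^{|S|}\,\eps_S\prod_{l\in S}\sigma_j^l\Bigr)=e^\Xi+o(1),\qquad \Xi=\sum_S\theta_{|S|}\eps_SR_S .
\]
Here $S$ runs over the nonempty subsets of $\{1,\dots,r\}$ of even size. In particular, all positive moments of $D$ are bounded.

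Let $\rho$ be the maximum of $|R_S|$ over $|S|=2$, and let $\lambda$ be the maximum over $|S|\ge4$; an empty maximum is zero. Then $\e\la\rho^k\ra\le C\e\la|R_{12}|^k\ra$, and by \eqref{multi}, $\e\la\lambda^2\ra\le CB$ and $\e\la\lambda^4\ra\le CQ$. A product of variables $\eps_S$ has nonzero average only if each index occurs an even number of times. Taylor's formula therefore yields
\begin{align}
\Av_\eps e^\Xi&=1+\frac{\theta^2}2\sum_{k<l}R_{kl}^2+\theta^3\sum_{j<k<l}R_{jk}R_{jl}R_{kl}+O(\rho^4+\lambda^2),\label{exp0}\\
\Av_\eps\eps_{12}e^\Xi&=\theta R_{12}+\theta^2\sum_{l=3}^rR_{1l}R_{2l}+O(\rho^3+\rho\lambda+\lambda^2),\label{exp2}\\
\Av_\eps\eps_{1234}e^\Xi&=\theta_4R_{1234}+O(\rho^2+\lambda^3)\qquad\text{for }r=4.\label{exp4}
\end{align}
In \eqref{exp0} we expanded to third order and used $\rho^2\lambda\le\rho^4+\lambda^2$. In the other two we expanded to second order; in \eqref{exp4} the only quadratic terms come from complementary pairs.

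\emph{Step 2: the denominator.} By \eqref{exp0},
\[
\e D^r=1+\frac{\theta^2}2\binom r2A+\theta^3\binom r3T_1+O(Q+B)+o(1).
\]
The main term is a cubic polynomial in $r$, so its finite differences of order four and six vanish. Hence
\begin{equation}\label{Dmom}
\e(D-1)^4+\e(D-1)^6\le C(Q+B)+o(1).
\end{equation}

\emph{Step 3: proof of \eqref{cavA} and \eqref{cavQ}.} By \eqref{exp2} with $r=2+j$, for $0\le j\le3$,
\[
\e V_pD^{2+j}=\theta\,\e\la R_{12}^{p+1}\ra+j\theta^2T_p+O(\mathcal E_p)+o(1),
\]
where $\mathcal E_p=\e\la\rho^p(\rho^3+\rho\lambda+\lambda^2)\ra$ is computed with five replicas. The polynomial $\pi(D)=1-2(D-1)+3(D-1)^2-4(D-1)^3$ satisfies $\pi(1)=1$, $\pi'(1)=-2$, and
\[
1-D^2\pi(D)=5(D-1)^4+4(D-1)^5 .
\]
Using \eqref{Dmom} and the bound on $V_p$, we get
\[
\e V_p=\theta\,\e\la R_{12}^{p+1}\ra-2\theta^2T_p+O\bigl(\mathcal E_p+\delta^p(Q+B)\bigr)+o(1).
\]
Since $\mathcal E_1\le C(Q+B)$, this proves \eqref{cavA}. For $p=3$, we may assume $\rho\le\delta$ at the cost of $o(1)$. Then
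\[
\rho^6\le\delta\rho^5,\qquad\rho^3\lambda^2\le\delta^3\lambda^2,\qquad \rho^4\lambda\le\rho^{11/2}+\rho^{5/2}\lambda^2\le\delta^{1/2}\rho^5+\delta^2\lambda^2,
\]
and \eqref{cavQ} follows.

\emph{Step 4: proof of \eqref{cavB}.} By \eqref{exp4},
\[
\e VD^4\le\kappa\theta B+C\sqrt{BQ}+CQ+o(1).
\]
Choose $\eta=\eta(\alpha)\in(0,1)$ with $(1-\eta)^{-4}\kappa<1$. Splitting according to whether $D\ge1-\eta$, and using \eqref{Vbound},
\[
\e V\le(1-\eta)^{-4}\e VD^4+\delta\eta^{-4}\e(D-1)^4+o(1).
\]
Now apply \eqref{Dmom} and $\sqrt{BQ}\le sB+Q/s$. If $s$ and $\tau_0$ are small, the total coefficient of $B$ is at most $1-c$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:third}}

Only the upper bound remains. Fix $I=[\beta_1,\beta_2]$ with $\beta_\alpha\le\beta_1<\beta_2$ and $\tau_2:=\tau(\beta_2)\le\tau_0$. For each of the quantities $U\in\{A,B,Q,P\}$, let
\[
\overline U=\lim_{n}\frac1n\sum_{N=2}^{n+1}\frac1{|I|}\int_IU(N,\beta)\,d\beta,
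\]
along a subsequence on which all four limits exist. A change of variables shows that the integrals of $U^+(N,\cdot)$ and $U(N+1,\cdot)$ over $I$ differ by $O(1/N)$. Therefore $U^+$ and $U$ have the same average. The $o(1)$ terms above are bounded, so they average to zero by dominated convergence.

Averaging \eqref{cavB} gives $\overline B\le C\overline Q$. Next, \eqref{cavQ} and Lemma \ref{lem:ultra} give
\[
\overline P\le C\tau_2\overline Q+C\tau_2^{1/4}\overline P .
\]
For small $\tau_0$ this means $\overline P\le C\tau_2\overline Q$. Since $\overline Q^{5/4}\le\overline P$ by H\"older's inequality, we conclude that $\overline Q+\overline B\le C\tau_2^4$. Finally, \eqref{cavA}, Lemma \ref{lem:ultra} and Jensen's inequality give
\[
2\overline A^{3/2}\le\tau_2\overline A+C\tau_2^4,
\]
and hence $\overline A\le\tau_2^2/4+C\tau_2^3$. As $\theta'$ is increasing, Lemma \ref{lem:deriv} yields
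\[
\psi(\beta_2)-\psi(\beta_1)\le(\beta_2-\beta_1)\Bigl(\frac{\theta'(\beta_2)\tau_2^2}{16}+C\tau_2^3\Bigr).
\]
Sum this over a partition of $[\beta_\alpha,\beta]$ and let the mesh tend to zero. We obtain $\psi(\beta)\le\int_0^\tau u^2du/16+C\tau^4=\tau^3/48+C\tau^4$. \qed

\section{Establishing the Fluctuations and Edge Alignments}\label{sec:fluct}

Here $0<\alpha<2$, $L$ is arbitrary, and constants may depend on $\beta$ and on the law of $X$. We use three standard consequences of regular variation \cite{Res}. For fixed $x>0$, $N\p(|J|>x)\to x^{-\alpha}$ and $N\e[J^2;|J|\le x]$ is bounded. For each $\eta>0$, Potter's bounds give $cx^{-\alpha-\eta}\le N\p(|J|>x)\le Cx^{-\alpha+\eta}$ for all $x\ge1$ and large $N$.

\subsection{The Effective Coupling}

For an edge $e=ij$, write $\sigma_e=\sigma_i\sigma_j$. Let $Z_e^\pm$ be the partition function with $J_e$ set to zero and restricted to $\sigma_e=\pm1$. The \emph{effective coupling} $K_e=(2\beta)^{-1}\ln(Z_e^+/Z_e^-)$ is independent of $J_e$, and
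\begin{equation}\label{eff}
\la\sigma_e\ra=\tanh\bigl(\beta(J_e+K_e)\bigr).
\end{equation}
By \emph{clipping at level $w$} we mean replacing every $J_e$ by $\sgn(J_e)\min(|J_e|,w)$. Put $L_0=4^{1/\alpha}$.

\begin{lemma}\label{lem:tail}
For large $N$ and all $x\ge0$, we have $\p(|K_e|>x)\le Ce^{-cx}+C/N$. The same bound, with the same constants, holds in the model clipped at any level $w>L_0$.
\end{lemma}

\begin{proof}
Take $e=12$. Let $\mathcal C$ be the component of the vertex $1$ in the graph of edges $e'\ne e$ with $|J_{e'}|>L_0$. The edge probability is at most $1/(2N)$ for large $N$. Comparison with a subcritical branching process gives $\p(|\mathcal C|>k)\le Ce^{-ck}$, and counting paths gives $\p(2\in\mathcal C)\le C/N$.

Condition on $\mathcal C$, assuming $2\notin\mathcal C$, and on the couplings inside $\mathcal C$ and inside its complement. The couplings other than $J_e$ that join these two sets are then i.i.d., with the law of $J$ given $|J|\le L_0$. Let $Y(\sigma)$ be their contribution to $H_N$, and let $\la\cdot\ra_0$ be the Gibbs average with these couplings and $J_e$ removed. Flipping the spins in $\mathcal C$ shows that $\sigma_e$ is symmetric under $\la\cdot\ra_0$. Hence
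\[
e^{2\beta K_e}=U_+/U_-,\qquad U_\pm=\la e^{\beta Y}\,|\,\sigma_e=\pm1\ra_0 .
\]
By Jensen's inequality, $U_\pm^{-1}\le\la e^{-\beta Y}\,|\,\sigma_e=\pm1\ra_0$. Thus each of the four variables $U_\pm,U_\pm^{-1}$ has conditional mean at most
\[
\bigl(\e[\cosh(\beta J)\,|\,|J|\le L_0]\bigr)^{N|\mathcal C|}\le e^{C'|\mathcal C|}.
\]
If $|K_e|>x$, one of them exceeds $e^{\beta x}$. This has conditional probability at most $4e^{C'|\mathcal C|-\beta x}$. We conclude by splitting according to whether $|\mathcal C|\le\beta x/(2C')$. Clipping changes neither $\mathcal C$ nor $Y$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:align}}

\emph{Upper bound.} If $|J_e|\ge w$ and $|K_e|\le w/2$, then by \eqref{eff} the edge $e$ is unsatisfied with Gibbs probability at most $e^{-\beta w}$. Lemma \ref{lem:tail} gives, for $w>L_0$,
\begin{equation}\label{viol}
\e\,G_N(\text{some }e\text{ with }|J_e|>w\text{ is unsatisfied})\le CNe^{-cw}+CN\p(|J|>w).
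\end{equation}
This tends to zero for $w=C_2\ln N$ with $C_2$ large. The bound \eqref{viol} also holds when $G_N$ is replaced by the Gibbs measure of the model clipped at $w$.

Now let $\beta<\beta_\alpha$ and $w=(1+\eps)\ln N/(2\beta)$. Let $\p^*$ be the planted law, under which $\sigma$ is uniform and, given $\sigma$, the $J_e$ are independent with density $1+\sigma_e\tanh(\beta J_e)$ relative to their original law. The joint law of the disorder and a Gibbs sample has density $2^N/\widehat Z_N$ with respect to $\p^*$. So for $\eta>0$,
\[
\e\,G_N(W_N>w)\le\p(\widehat Z_N<\eta2^N)+\eta^{-1}\p^*(W_N>w).
\]
Here $\p^*(W_N>w)\le N^2\p(|J|>w)e^{-2\beta w}\le N^{-\eps}$. By \cite[Theorem 4.2]{CKS}, $2^{-N}\widehat Z_N$ converges in law to a strictly positive variable when $\beta<\beta_\alpha$. Let $N\to\infty$ and then $\eta\downarrow0$.

\emph{Lower bound.} Let $\mathcal E$ be the set of edges with $(1-\eps)\ln N<2\beta|J_e|\le(1-\eps/2)\ln N$. Put $n=|\mathcal E|$ and $\zeta=N^{-1+\eps/2}$. By regular variation, $n\ge N^{1-\eps/4}$ with probability tending to one, and then $n\zeta\to\infty$.

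Condition on all of the disorder except the signs $s\in\{-1,1\}^{\mathcal E}$ of these couplings, which are uniform. Let $p$ be the law of $(\sigma_e)_{e\in\mathcal E}$ under the Gibbs measure with the edges of $\mathcal E$ removed. With $d$ denoting the Hamming distance,
\[
G_N(\text{all edges of }\mathcal E\text{ are satisfied})\le\frac{p(s)}{\sum_{s'}p(s')\zeta^{d(s,s')}} .
\]
Let $\mathcal A$ be the set of $s$ for which the right side is at least $\eta>0$. For $s\in\mathcal A$, at most $1/(\eta\zeta^2)$ points $s'$ satisfy $d(s,s')=2$ and $p(s')\ge p(s)$. Hence $\mathcal A$ contains at most $2|\mathcal A|/(\eta\zeta^2)$ ordered pairs at distance two.

Let $k(y)$ be the number of neighbors of $y\in\{-1,1\}^{\mathcal E}$ in $\mathcal A$. Then $\sum_yk(y)=n|\mathcal A|$, and two points at distance two have two common neighbors. The Cauchy-Schwarz inequality gives
\[
2^{-n}n^2|\mathcal A|^2\le\sum_yk(y)^2\le n|\mathcal A|+\frac{4|\mathcal A|}{\eta\zeta^2}.
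\]
The average over $s$ of the Gibbs probability above is therefore at most $\eta+1/n+4/(\eta n^2\zeta^2)$. Let $N\to\infty$ and then $\eta\downarrow0$. \qed

\subsection{Proof of Theorem \ref{thm:fluct}}

Take $w=C_2\ln N$, with $C_2$ so large that both \eqref{viol} and $N^2e^{-2\beta w}$ tend to zero. A superscript $w$ refers to the clipped model. With $\chi_e=\sgn(J_e)\sigma_e$,
\[
\frac{\widehat Z_N}{\widehat Z_N^w}=\Bigl\la\prod_{e:|J_e|>w}\frac{1+\chi_e\tanh(\beta|J_e|)}{1+\chi_e\tanh(\beta w)}\Bigr\ra^w .
\]
Each factor lies in $[1,1+e^{-2\beta w}]$ if $\chi_e=1$, and in $[0,1]$ otherwise. By the clipped version of \eqref{viol}, the ratio tends to one in probability.

Removing the edge $e$ changes $\ln\widehat Z_N^w$ by
\[
\bigl|\ln\bigl(1+\tanh(\beta J_e^w)\tanh(\beta K_e^w)\bigr)\bigr|\le2\beta\min(|J_e|,w,|K_e^w|).
\]
Lemma \ref{lem:tail} gives $\e\min(w,|K_e^w|)^2\le C+Cw^2/N\le C$. By the Efron-Stein inequality,
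\[
\operatorname{Var}(\ln\widehat Z_N^w)\le CN^2\Bigl(\e[J^2;|J|\le1]+\p(|J|>1)\,\e\min(w,|K_e^w|)^2\Bigr)\le CN .
\]
This proves the tightness. By \cite[Theorem 4.1]{CKS}, $(\ln\bar Z_N-d_N)/b_N$ converges in law to $\beta Y_\alpha$ for every $\beta>0$. Since $\sqrt N=o(b_N)$, we obtain \eqref{eq:stable}.

Now let $1<\alpha<2$. Set $J_e$ to zero, and let $2K_e^\infty$ be the maximum of $H_N$ over $\{\sigma_e=1\}$ minus its maximum over $\{\sigma_e=-1\}$. Choose a maximizer $\sigma$ of the full $H_N$ uniformly at random and let $h_i=\sum_{j\ne i}J_{ij}\sigma_i\sigma_j$, where $J_{ji}=J_{ij}$. Flipping the first spin costs $2h_1$, so $|J_{12}+K_{12}^\infty|\le h_1$. By symmetry, $\e h_1=2\e M_N/N\le C$. Hence $\e|K_e^\infty|\le C$.

Let $U=M_N-\sum_e|J_e|\1_{\{|J_e|>1\}}$. Inserting the edge $e$ changes $M_N$ by $|J_e+K_e^\infty|-|K_e^\infty|$. It therefore changes $U$ by at most $|J_e|$ if $|J_e|\le1$, and by at most $2\min(|J_e|,|K_e^\infty|)$ otherwise. Since $N\p(|J|>x)\le C/x$ for $x\ge1$, we have $N\e[\min(|J|,k)^2;|J|>1]\le C(1+k)$ for all $k\ge0$. The Efron-Stein inequality gives $\operatorname{Var}(U)\le CN$.

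Finally, $\ln\cosh J-|J|\1_{\{|J|>1\}}$ has second moment $O(1/N)$. Thus $M_N-\sum_e\ln\cosh J_e$ has variance $O(N)$, and the last assertion follows from \cite[Theorem 4.1]{CKS} with $\beta=1$. \qed

\section{Establishing the Low Temperature Behavior}\label{sec:low}

We work in the Pareto case. Constants in this section do not depend on $\beta$. The function $\Delta_N(\beta)=\ln Z_N-\beta M_N$ is nonnegative, nonincreasing and convex, and $S_N=\Delta_N-\beta\Delta_N'$. It follows that $S_N$ is nonincreasing in $\beta$ and
\begin{equation}\label{SD}
\tfrac12S_N(2\beta)\le\Delta_N(\beta)\le S_N(\beta).
\end{equation}
It is therefore enough to estimate $\e S_N$, and only for large $\beta$.

\subsection{Proof of Theorem \ref{thm:gap}}

The argument is in the spirit of the stability heuristic of \cite{PP,TAP}. We show that if many spins fluctuate, the bonds of strength about $1/\beta$ between them carry more energy than a union bound allows. Let
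\[
a_{ij}=\sgn(J_{ij})\1_{\{1\le\beta|J_{ij}|\le2\}},\qquad d=(1-2^{-\alpha})\beta^\alpha,
\]
so that $\p(a_{ij}\ne0)=d/N$ for large $N$. We may assume $d\ge3$.

\emph{Step 1: pinning.} We use the pinning argument of \cite{CKPZ,Mon}. Sample $\sigma$ from $G_N$, and let $\mathcal F_k$ be generated by the disorder and $\sigma_1,\dots,\sigma_k$. Write $\Ent$ for averaged conditional entropy. By exchangeability, the conditional mutual information of $\sigma_{k+1}$ and $\sigma_{k+2}$ given $\mathcal F_k$ equals $\Ent(\sigma_{k+1}|\mathcal F_k)-\Ent(\sigma_{k+2}|\mathcal F_{k+1})$. These differences sum to at most $\ln2$, so one of them with $k\le\sqrt N$ is $o(1)$. Fix this $k$. By Pinsker's inequality, for distinct $i,j>k$ the conditional law of $(\sigma_i,\sigma_j)$ is within $o(1)$ of the product of its marginals, in expected total variation.

Let $v_i$ and $c_{ij}$ be the conditional variances and covariances given $\mathcal F_k$. For distinct $i,j>k$, put $v=\e v_i$ and $u=\e v_iv_j$. Then $\e|c_{ij}|=o(1)$, and $u\ge v^2-o(1)$ by exchangeability. Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $\mathcal F_k$. Put $y=(\sigma-\sigma')/2$ and $|y|=\sum_iy_i^2$. Then
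\begin{equation}\label{ymom}
\e[y_iy_j|\mathcal F_k]=\frac{c_{ij}}2,\qquad\e|y|\le\frac{Nv}2,\qquad\e|y|^2=N^2\Bigl(\frac u4+o(1)\Bigr).
\end{equation}

\emph{Step 2: the energy of the fluctuating spins.} Fix $k<i<j$. Let $p_{\pm\pm}$ be the conditional law of $(\sigma_i,\sigma_j)$, so that $c_{ij}=4(p_{++}p_{--}-p_{+-}p_{-+})$. A superscript $\circ$ refers to the system with $J_{ij}=0$. If $\beta J_{ij}=z$, then $p_{ab}=p^\circ_{ab}e^{zab}/n$ with a normalizing factor $n\in[e^{-|z|},e^{|z|}]$. The law of $(\sigma_1,\dots,\sigma_k)$ changes by a density in $[e^{-2|z|},e^{2|z|}]$. Since $J_{ij}\to0$ in probability, this shows that $\e^\circ v_i^\circ v_j^\circ=u+o(1)$ and $\e^\circ|c_{ij}^\circ|=o(1)$.

Both $p^\circ_{++}p^\circ_{--}$ and $p^\circ_{+-}p^\circ_{-+}$ equal $v_i^\circ v_j^\circ/16+O(|c_{ij}^\circ|)$. Hence, for $1\le|z|\le2$,
\[
\sgn(z)c_{ij}=\frac{4\sgn(z)}{n^2}\bigl(e^{2z}p^\circ_{++}p^\circ_{--}-e^{-2z}p^\circ_{+-}p^\circ_{-+}\bigr)\ge c\,v_i^\circ v_j^\circ-C|c_{ij}^\circ| .
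\]
It follows that $\e a_{ij}c_{ij}\ge(d/N)(cu-o(1))$. So for an absolute constant $c_0\in(0,1/4]$,
\begin{equation}\label{energy}
\e\sum_{i<j}a_{ij}y_iy_j\ge N\bigl(c_0du-o(1)\bigr).
\end{equation}

\emph{Step 3: the union bound.} Let $\lambda=4c_0\le1$. For deterministic $y\in\{-1,0,1\}^N$,
\[
\e\exp\Bigl(\lambda\sum_{i<j}a_{ij}y_iy_j\Bigr)\le\exp\Bigl(\frac{\lambda^2d|y|^2}{2N}\Bigr).
\]
Also $\sum_yd^{-|y|}=(1+2/d)^N$. Bounding a maximum by a sum and using Jensen's inequality, we obtain for our random $y$ that
\[
\e\Bigl[\lambda\sum_{i<j}a_{ij}y_iy_j-\frac{\lambda^2d|y|^2}{2N}-|y|\ln d\Bigr]\le\frac{2N}d .
\]
Together with \eqref{ymom} and \eqref{energy}, this gives
\[
2c_0^2\,dv^2\le\frac v2\ln d+\frac2d+o(1).
\]
Hence $\limsup_Nv\le C(\ln d)/d$.

Given $\mathcal F_k$, the less likely value of $\sigma_i$ has probability at most $v_i/2$. Let $\mathsf H$ be the binary entropy function. By subadditivity and concavity, $\e S_N\le k\ln2+N\mathsf H(v/2)$. Thus $\limsup_NN^{-1}\e S_N\le C(\ln d)^2/d$. The bound on $f$ follows from \eqref{SD}, and it holds for every $L$ because $f$ and $e_\alpha$ do not depend on $L$. \qed

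\subsection{Proof of the Upper Bound in Theorem \ref{thm:linear}}

Let $h(u)$ be the entropy of a sign with mean $\tanh u$; this function is integrable on $\mathbb R$. Let $\mathcal T$ be the maximum spanning tree for the weights $|J_e|$. Since $\sigma$ is determined by $\sigma_1$ and $(\sigma_e)_{e\in\mathcal T}$, \eqref{eff} gives
\[
S_N\le\ln2+\sum_{e\in\mathcal T}h\bigl(\beta(J_e+K_e)\bigr).
\]
Let $\ell_e\ge N^{-1/\alpha}$ be the largest $x$ such that the endpoints of $e$ are joined by a path of other edges, all of weight at least $x$. If $e\in\mathcal T$, then $|J_e|\ge\ell_e$. As $(K_e,\ell_e)$ is independent of $J_e$, integrating against \eqref{density} yields
\[
\e S_N\le\ln2+\frac{CN}\beta\,\e\ell_{12}^{-1-\alpha}.
\]
Let $\mu=x^{-\alpha}\le N$. If $\ell_{12}<x$, then one of the vertices $1,2$ lies in a component of size at most $N/2$ in the graph of other edges of weight at least $x$. Counting spanning trees, for large $\mu$ we get
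\[
\p(\ell_{12}<x)\le2\sum_{1\le k\le N/2}\binom{N-1}{k-1}k^{k-2}\Bigl(\frac\mu N\Bigr)^{k-1}\Bigl(1-\frac\mu N\Bigr)^{k(N-k)-1}\le2\sum_{k\ge1}\bigl(\mu e^{1-\mu/3}\bigr)^k\le Ce^{-\mu/4}.
\]
Hence $\e\ell_{12}^{-1-\alpha}\le C$. This argument applies to $\alpha=1$ as well. \qed

\subsection{Proof of the Lower Bound in Theorem \ref{thm:linear}}

We first show that few pairs of spins are weakly coupled.

\begin{lemma}\label{lem:small}
For each $\eta\in(0,1)$ there is $C=C(\alpha,\eta)$ such that for $\beta\ge1$ and $1/\beta\le x\le1$,
\[
\limsup_{N\to\infty}\p(|J_{12}+K_{12}|\le x)\le Cx^{1-\eta}.
\]
The same holds in the system from which the vertex $N$ has been deleted.
\end{lemma}

\begin{proof}
Let $n=\lceil e^{2\beta x}\rceil$ and $\omega_i=\sigma_i^1\cdots\sigma_i^{2n}$. For $e=ij$, the Gibbs probability of $\omega_i\ne\omega_j$ is $\phi(\beta(J_e+K_e))$, where $\phi(u)=(1-\tanh^{2n}u)/2$. From $e^{-2|u|}\le1-\tanh^2u\le4e^{-2|u|}$, we get $\phi\ge0.3$ on $[-\beta x,\beta x]$ and $\int\phi\le C\beta x$.

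Put $w=x^\eta$ and $\mu=w^{-\alpha}$. Let $\mathrm{cut}(\omega)$ count the edges with $|J_{ij}|>w$ and $\omega_i\ne\omega_j$. Integrating over $J_e$ first gives $\e\la\mathrm{cut}(\omega)\ra\le CNx\mu/w$.

Let $s=s(\omega)\le N/2$ be the size of the smaller sign class of $\omega$. For deterministic $\omega$, $\e e^{-\mathrm{cut}(\omega)}\le e^{-0.6\mu s(N-s)/N}$. Therefore
\[
\e\sum_\omega\exp\Bigl(\frac{0.3\mu s(N-s)}N-\mathrm{cut}(\omega)\Bigr)\le2\bigl(1+e^{-0.15\mu}\bigr)^N .
\]
For the random $\omega$, Jensen's inequality now gives
\[
\frac{0.3\mu}N\binom N2\e\phi\bigl(\beta(J_{12}+K_{12})\bigr)=\frac{0.3\mu}N\e\la s(N-s)\ra\le\frac{CNx\mu}w+\ln2+Ne^{-0.15\mu}.
\]
The $\limsup$ in the lemma is thus at most $C(x/w+e^{-0.15\mu})\le Cx^{1-\eta}$. Deleting one vertex does not affect the argument.
\end{proof}

Assume now $\alpha<1$. Let $\la\cdot\ra'$ be the Gibbs average with the vertex $N$ deleted, and let $Y=\sum_{j<N}J_{jN}\sigma_j$. Entropy is at least the sum of the conditional entropies of each spin given all the others. Using $h(u)\cosh u\ge ce^{-|u|}$ and Jensen's inequality, we get
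\begin{equation}\label{Slower}
\frac{\e S_N}N\ge\e\frac{\la h(\beta Y)\cosh(\beta Y)\ra'}{\la\cosh(\beta Y)\ra'}\ge c\,\e\Bigl[\bigl(\la e^{\beta|Y|}\ra'\bigr)^{-2}\Bigr].
\end{equation}

For $1<j<N$, write $\la\sigma_1\sigma_j\ra'=s_j\tanh(\beta k_j)$ with $s_j=\pm1$ and $k_j\ge0$, and put $r_j=\min(1,\max(k_j,1/\beta))$. Put also $s_1=r_1=1$. The indicator $\xi_j=\1_{\{\sigma_1\sigma_j\ne s_j\}}$ then satisfies $\la e^{2\beta r_j\xi_j}\ra'\le1+e^2$. The variables $z_j=s_jJ_{jN}$ are i.i.d.\ copies of $J$, independent of $\la\cdot\ra'$, and $\sigma_1Y=\sum_jz_j(1-2\xi_j)$. On the event
\[
\mathcal G=\Bigl\{\sum_j\frac{|z_j|}{r_j}\le1,\ \Bigl|\sum_jz_j\Bigr|\le\frac1\beta\Bigr\},
\]
H\"older's inequality gives
\[
\la e^{\beta|Y|}\ra'\le e\prod_j\bigl(\la e^{2\beta r_j\xi_j}\ra'\bigr)^{|z_j|/r_j}\le e(1+e^2).
\]
By \eqref{SD} and \eqref{Slower}, it remains to prove that $\p(\mathcal G)\ge c/\beta$ for large $N$.

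Apply Lemma \ref{lem:small} with $1-\eta>\alpha$. It gives $\limsup_N\e r_2^{-\alpha}\le C$, uniformly in $\beta$. So there is $\Lambda=\Lambda(\alpha)\ge1$ such that, for large $N$, $\sum_jr_j^{-\alpha}\le\Lambda N$ with probability at least $1/2$. Condition on such a realization of the smaller system. With $r=(2\Lambda)^{-1/\alpha}$, at least $N/3$ indices satisfy $r_j\ge r$.

For an ordered pair $(k,l)$ of distinct such indices and a constant $b\in(0,r/10)$, let $\mathcal G_{kl}$ be the event that
\begin{enumerate}
\item[(a)] $|z_j|\le br_j$ for all $j\ne k,l$, and $\sum_{j\ne k,l}|z_j|/r_j\le r/50$;
\item[(b)] $z_k\in[r/5,r/4]$ and $|\sum_jz_j|\le1/\beta$.
\end{enumerate}
If $\beta\ge50/r$, these conditions force $-z_l\in[0.16r,0.29r]$. The events $\mathcal G_{kl}$ are therefore disjoint and contained in $\mathcal G$.

For large $N$, the first condition in (a) has probability at least $\exp(-2\Lambda b^{-\alpha})$. Given this condition, the sum in (a) has mean at most $2\alpha\Lambda b^{1-\alpha}/(1-\alpha)$. Choose $b=b(\alpha)$ so that this is at most $r/100$. By Markov's inequality, (a) has probability at least $c$. Given (a), integrating \eqref{density} over $z_l$ and then over $z_k$ shows that (b) has probability at least $c/(\beta N^2)$. Summing over at least $N^2/10$ pairs gives $\p(\mathcal G)\ge c/\beta$. \qed

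\end{document}
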